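# Immunity to Issue Selection in Random Two-Candidate Binary Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

In election control by issue selection, a party chooses which issues voters attend to so that its candidate wins. We ask how often no choice works. Consider two candidates who disagree on $\ell$ binary issues, $n\ge(\ln\ell)^5$ voters with uniformly random opinions, and ties broken against the target candidate. We prove that, as $\ell\to\infty$, the election is immune to issue selection with probability
$$\exp\Big(-(1+o(1))\,\ell\,\max\big\{(\tfrac\pi2-1)\ln\ell,\ \ln(\ell/n)\big\}\Big).$$
The rate changes form at $n=\ell^{2-\pi/2}$. We also find the sharp threshold for the lead that protects the rival, both when the lead on each issue is prescribed and when opinions are independent and biased. In the second model, a polynomial-time algorithm succeeds with high probability whenever the bias is a constant factor below the threshold. Finally, when ties favor the target, the probability of immunity drops to $2^{-(0.1275\ldots+o(1))n\ell}$.

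## 1 Introduction

Lu, Zhang, Rabinovich, Obraztsova and Vorobeychik [12] introduced election control by issue selection. A party highlights a set of issues, and each voter supports the candidate closest to her on that set. They showed that control is NP-hard even with two candidates and binary issues. Hardness does not tell us how many elections can be controlled, or how large a lead makes a candidate safe.

Leading on every issue is not enough. Take three issues and five voters. Two voters side with the rival on everything. Each of the other three sides with the target on a different pair of issues. The rival wins every single issue by three votes to two, yet loses by the same score when all three are highlighted.

We call an election *immune* if the target loses on every nonempty set of issues, and we ask how likely immunity is. Throughout, two candidates disagree on $\ell\to\infty$ binary issues, and there are $n\ge(\ln\ell)^5$ voters. Write $n=\ell^{\gamma+o(1)}$, allowing $\gamma=\infty$, and suppose first that ties go against the target.

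Our main result is that a uniformly random election is immune with probability $\ell^{-(b^*+o(1))\ell}$, where
$$b^*=\max\{\pi/2-1,\ 1-\gamma\}.$$
By comparison, the rival wins every single issue with probability $2^{-(1+o(1))\ell}$. The same constant measures a safe lead. If the rival has the same lead on each issue, with supporters placed independently at random, then immunity sets in at a lead of $\sqrt{2b^*n\ln\ell}$ votes.

The two terms in $b^*$ correspond to two attacks. One combines a bounded number of issues whose supporters overlap unusually well. The other combines about $n$ issues that appeal to a bare majority of voters. When opinions are independent and biased toward the rival, these two attacks are asymptotically optimal and run in polynomial time. Last, we treat ties that favor the target, where the rival needs a lead linear in $n$.

### 1.1 Related Work

**Election Control through Issues.** Besides proving hardness, Lu et al. [12] report that a single issue is nearly always optimal on some random binary instances. Theorem 11 shows, in our model, where single issues stop being enough to win. Estornell et al. [7] study the reweighting of issues. Alon et al. [1] study the worst-case complexity of finding a set of proposals that a majority accepts, with the same acceptance rule as ours.

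**Voting Paradoxes and Their Probability.** The example above is Ostrogorski's paradox [14]. Wagner's rule of three-fourths [17] implies that a lead of $n/2$ votes on every issue guarantees immunity when ties favor the rival. Gehrlein and Merlin [8] compute probabilities of the paradox for three and four issues. That event concerns one fixed set of issues, whereas immunity concerns all $2^\ell-1$ sets at once. Related asymptotic questions have been studied for Condorcet winners [15] and for coalitional manipulation of instant runoff [6]. We know of no earlier asymptotic estimate for immunity to issue selection.

**Techniques.** The use of Fourier analysis for probabilities of voting paradoxes is due to Kalai [10]. Our upper bounds follow the container method of Kleitman and Winston [11], Balogh, Morris and Samotij [2, 3], and Saxton and Thomason [16]. Lemma 9 uses a standard rounding idea from discrepancy theory [4].

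## 2 Immunity to Issue Selection

The target $c_1$ and the rival $c_2$ disagree on all $\ell$ issues. An election is a matrix $X\in\{\pm1\}^{n\times\ell}$, where $X_{ji}=1$ if voter $j$ agrees with $c_1$ on issue $i$. We write $X_i$ for column $i$. The rival's *lead* on a column $x$ is $-\sum_jx_j$. Until Section 5 we use the worst-case tie-breaking of [12].

**Definition (Immunity).** A nonempty set $S$ of issues *wins* if $\sum_{i\in S}X_{ji}>0$ for more than $n/2$ voters $j$. The election is *immune* if no set wins.

A winning set of even size still wins after any one issue is deleted. A smallest winning set therefore has odd size.

Put $\lambda=\ln\ell$. We always assume that
$$\ell\to\infty,\qquad n\ge\lambda^5,\qquad (\ln n)/\lambda\to\gamma\in[0,\infty].$$
The last condition can be arranged by passing to a subsequence. "Whp" means with probability tending to 1. We consider three distributions, the last two with a fixed parameter $b>0$.

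- **Impartial culture**, $\mathbb P$: the matrix $X$ is uniform.
- **Prescribed leads**, $\mathbb P^d$: the columns are independent and uniform among those with lead $d$, where $d=(1+o(1))\sqrt{2bn\lambda}$ and $d\equiv n\pmod 2$.
- **Independent opinions**, $\mathbb P_\beta$: the entries are independent with mean $-\beta$, where $\beta=\sqrt{2b\lambda/n}$.

We use the standard moderate deviation estimate for the binomial distribution. Let $Z$ be a sum of $n'=\Theta(n)$ independent signs with common mean $o(1)$. For fixed $u>0$,
$$\Pr\big(Z-\mathbb EZ\ge(u+o(1))\sqrt{n'\lambda}\big)=\ell^{-u^2/2+o(1)},\tag{1}$$
and the same holds for the lower tail.

Uniform columns with two different leads can be coupled so that the one with the larger lead is entrywise smaller. Raising leads therefore only hurts $c_1$. Let $\mathcal E$ be either the event "immune" or the event "no set of size $k$ wins". Conditioning on all leads being at least $d$ and using (1) gives
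$$\mathbb P(\mathcal E)\ge\ell^{-(b+o(1))\ell}\,\mathbb P^d(\mathcal E).\tag{2}$$

For odd $k$, let $Y$ be a sum of $k$ uniform signs and put $W_k=(\mathbb E|Y|)^2/k$. From $\mathbb E|Y|=k2^{1-k}\binom{k-1}{(k-1)/2}$ we get $W_{k+2}/W_k=k(k+2)/(k+1)^2<1$. By the central limit theorem, $W_k$ decreases to $2/\pi$.

Finally, let $\mu$ be the uniform measure on $\{\pm1\}^n$. The noise operator $N_\rho$ multiplies each Fourier coefficient $\hat f(U)$ by $\rho^{|U|}$. The hypercontractive inequality [13] states that $\|N_\rho f\|_q\le\|f\|_p$ if $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$.

Suppose $\mu(A)\ge e^{-D}$ with $D\ge1$. Let $f=\mathbf 1_A/\mu(A)$, and let $m$ be the mean of $A$, so that $m_j=\hat f(\{j\})$. Then
$$\sum_U D^{-|U|}\hat f(U)^2\le e^2,\qquad |m|^2\le 2D.\tag{3}$$
Indeed, the sum is at most $\|f\|_{1+1/D}^2=\mu(A)^{-2/(D+1)}$. The second bound follows from $e^{|m|^2}\le\mathbb E_{x\in A}\,e^{\langle m,x\rangle}\le e^{D+|m|^2/2}$.

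## 3 Impartial Culture and Prescribed Leads

Recall that $b^*=\max\{\pi/2-1,1-\gamma\}$. Under the assumptions of Section 2, we prove the following two results together.

**Theorem 1.** *Under impartial culture with worst-case tie-breaking, the election is immune with probability $\ell^{-(b^*+o(1))\ell}$.*

**Theorem 2.** *With prescribed leads and worst-case tie-breaking, the election is whp immune if $b>b^*$, and whp not immune if $b<b^*$.*

We first show that a large lead gives immunity. We then show that no other way of being immune is substantially more likely.

### 3.1 Issue Selection against a Large Lead

Call a set of issues *short* if its size is at most $n/\lambda^2$, and *long* otherwise. Put $v=1-2/\pi$ for short sets and $v=1/2$ for long sets. Let $\Lambda_S$ be the sum of the leads on the issues in $S$.

**Lemma 3.** *Let $\theta>0$ be of order $\sqrt{\lambda/n}$. Under impartial culture, uniformly over sets $S$ of odd size $k$,*
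$$\mathbb E\big[e^{\theta\Lambda_S}\,\mathbf 1\{S\text{ wins}\}\big]\le\exp\big((v+o(1))\,n\theta^2k/2\big).$$

*Proof.* Let $Y_j=\sum_{i\in S}X_{ji}$, so that $\Lambda_S=-\sum_jY_j$. For $t\ge0$, the indicator is at most $\exp(t\sum_j\operatorname{sgn}Y_j)$. The expectation is therefore at most
$$\Big(\tfrac12e^{t}\,\mathbb Ee^{-\theta|Y|}+\tfrac12e^{-t}\,\mathbb Ee^{\theta|Y|}\Big)^n.$$
The optimal $t$ is nonnegative and gives $\psi^{n/2}$, where
$$\psi=\mathbb Ee^{\theta|Y|}\;\mathbb Ee^{-\theta|Y|}=\mathbb E\cosh(\theta Z),\qquad Z=|Y|-|Y'|,$$
and $Y'$ is an independent copy of $Y$.

*Short sets.* Here $\theta^2k=o(1)$. We have $\mathbb EZ^2=2k(1-W_k)\le2k(1-2/\pi)$. We bound the higher terms of the series for $\cosh$ using $|Z|\le|Y-Y'|$. This gives
$$\psi\le1+(1-2/\pi)\theta^2k+\big(\cosh^{2k}\theta-1-\theta^2k\big)\le1+(1-2/\pi+o(1))\theta^2k.$$

*Long sets.* Here $\theta k\to\infty$. Let $M=(|Y|-1)/2$ and $M'=(|Y'|-1)/2$. The mass function of $M$ on $\{0,1,\dots\}$ is log-concave. Hence so is $G(s)=\Pr(M\ge s)$. As $G(0)=1$, it follows that $G(s+s')\le G(s)G(s')$. For each integer $s\ge0$,
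$$\Pr(|M-M'|\ge s+1)=2\,\mathbb E\,G(M'+1+s)\le2G(s)\Pr(M>M')\le G(s).$$
Thus $|Z|$ is stochastically dominated by $2M+2=|Y|+1$, and
$$\psi\le e^\theta\cosh^k\theta\le\exp\big((\tfrac12+o(1))\theta^2k\big).\qquad\square$$

**Proposition 4.**

1. *With prescribed leads, whp no short set wins if $b>\pi/2-1$, and whp the election is immune if $b>b^*$.*
2. *With independent opinions, whp no short set wins if $b>\pi/2$, and whp the election is immune if $b>\max\{\pi/2,2(1-\gamma)\}$.*

*Proof.* We take a union bound over sets of odd size $k$. There are at most $\ell^k$ short sets of size $k$. Long sets exist only if $\gamma\le1$, and then at most $(e\ell\lambda^2/n)^k=\ell^{(1-\gamma+o(1))k}$ of them have size $k$.

For part 1, fix $0<b'<b$ and put $d'=\sqrt{2b'n\lambda}$. By (1), a uniform column has lead in $[d',d]$ with probability $\ell^{-b'+o(1)}$. Monotonicity and Lemma 3, with $\theta=d'/(vn)$, give
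$$\begin{aligned}\mathbb P^d(S\text{ wins})&\le\mathbb P\big(S\text{ wins}\mid\text{all leads in }S\text{ lie in }[d',d]\big)\\&\le\ell^{(b'+o(1))k}\,e^{-\theta kd'}\,e^{(v+o(1))n\theta^2k/2}=\ell^{-((1/v-1)b'-o(1))k}.\end{aligned}$$
The factor $1/v-1$ equals $1/(\pi/2-1)$ for short sets and $1$ for long sets. For $b'$ close to $b$, the union bound is a geometric series whose sum tends to 0.

For part 2, take $\tanh\theta=\beta$. On the columns in $S$, the density of $\mathbb P_\beta$ with respect to $\mathbb P$ is $e^{\theta\Lambda_S}/\cosh^{nk}\theta$. Lemma 3 gives
$$\mathbb P_\beta(S\text{ wins})\le\ell^{-((1-v)b-o(1))k}.$$
Here $1-v$ is $2/\pi$ or $1/2$, and the union bound applies again. $\square$

### 3.2 Issue Selection with Many Voters

The term $\pi/2-1$ comes from sets of bounded size.

**Proposition 5.** *Let $\gamma>0$ and $0<b<\pi/2-1$. There is an odd $k$, depending only on $b$, such that*
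$$\mathbb P(\text{no set of size }k\text{ wins})\le\ell^{-(b-o(1))\ell}.$$

The key fact is that confining all columns to a set of measure $\ell^{-b}$ barely affects any statistic without a linear part.

**Lemma 6.** *Let $\gamma>0$. Fix $b>0$, $t\in\mathbb R$, and $g:\{\pm1\}^r\to\mathbb R$ whose Fourier coefficients of degree 0 and 1 vanish. Let $\mu(A)\ge\ell^{-b}$, and let $x^1,\dots,x^r$ be independent and uniform in $A$. Then, uniformly in $A$,*
$$\mathbb E\exp\Big(t\sqrt{\lambda/n}\,\sum_{j=1}^n g(x^1_j,\dots,x^r_j)\Big)=\ell^{\,t^2\|g\|_2^2/2+o(1)}.$$

*Proof.* Put $\theta=t\sqrt{\lambda/n}$. Let $Z$ be the uniform average of $e^{\theta g}$, and let $F=e^{\theta g}/Z$. Then $Z^n=\ell^{t^2\|g\|_2^2/2+o(1)}$. With $f=\mathbf 1_A/\mu(A)$, it remains to show that
$$I:=\mathbb E_{\mu^r}\Big[\prod_if(x^i)\prod_jF(x^1_j,\dots,x^r_j)\Big]=1+o(1).$$

Put $\rho=(\lambda/n)^{1/(4r)}$ and define $G$ by $F=N_\rho G$. Since $F=1+\theta g+O(\theta^2)$, we have $G=1+O(|\theta|\rho^{-r})=1+o(1)$. So $G$ is a probability density, and its coefficients of degree 1 are $O(\theta^2/\rho)$.

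Let $Q$ be the law under which the $n$ rows $(x_j^1,\dots,x_j^r)$ are independent with density $G$. The noise operator on all $nr$ bits is self-adjoint, so
$$I=\mathbb E_Q\prod_i(N_\rho f)(x^i).$$

Put $D=b\lambda$. As $\gamma>0$, we have $\rho^2D\to0$. Hypercontractivity and (3) give
$$\|N_\rho f-1\|_{2r}^2\le\sum_{U\ne\emptyset}\big((2r-1)\rho^2\big)^{|U|}\hat f(U)^2=O(\rho^2D)=o(1).$$
Under $Q$, each $x^i$ has independent entries with mean $O(\theta^2/\rho)$. Its density thus has squared $L^2(\mu)$ norm $(1+O(\theta^4/\rho^2))^n=1+o(1)$. By Cauchy–Schwarz, $\mathbb E_Q|(N_\rho f)(x^i)-1|^r=o(1)$. Expanding the product and applying Hölder's inequality gives $I=1+o(1)$. $\square$

We also need the hypergraph container lemma, in the form stated in [3, Section 3]. Here $\Delta_s$ is the largest number of edges that contain a given set of $s$ vertices.

**Lemma 7 ([2, 3]).** *Let $\mathcal H$ be a $k$-uniform hypergraph on a vertex set $A$, with $e(\mathcal H)>0$ edges. Suppose that positive integers $B,R$ satisfy*
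$$\Delta_s(\mathcal H)\le(B/|A|)^{s-1}e(\mathcal H)/R\qquad(1\le s\le k).$$
*Then there is a map $C$ with the following property. Every independent set $I$ has a subset $I'$ with $|I'|\le(k-1)B$, $I\subseteq C(I')\subseteq A$ and $|C(I')|\le|A|-2^{-k(k+1)}R$.*

*Proof of Proposition 5.* For odd $k\ge3$, write
$$\operatorname{sgn}(y_1+\dots+y_k)=\sqrt{W_k/k}\,\sum_iy_i+h(y).$$
The function $h$ is symmetric, has only terms of degree at least 3, and has variance $\sigma^2=1-W_k$.

Since $W_k/(1-W_k)\to1/(\pi/2-1)$, we can fix $k$ with $bkW_k/\sigma^2<k-1$. Then fix $u>\sqrt{2bkW_k}$ with $\kappa:=u^2/(2\sigma^2)<k-1$. Put $\zeta=\kappa/(k-1)$ and $\varepsilon=(1-\zeta)/3$.

Let $V$ be the set of vectors with lead at most $\sqrt{2bn\lambda}$. By Hoeffding's inequality, $\mu(V^c)\le\ell^{-b}$. Call a tuple $(x^1,\dots,x^k)\in V^k$ *good* if
$$\sum_jh(x^1_j,\dots,x^k_j)>u\sqrt{n\lambda}.$$
A good tuple wins, since the margin of $c_1$ exceeds $(u-\sqrt{2bkW_k})\sqrt{n\lambda}>0$.

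*Step 1: good tuples are well spread.* Fix $A\subseteq V$ with $\mu(A)\ge\ell^{-b}$. All estimates below are uniform in $A$. Let $p$ be the probability that $k$ independent uniform elements of $A$ form a good tuple.

The Gärtner–Ellis theorem [5] says that if $\lambda^{-1}\ln\mathbb Ee^{\lambda tZ}\to\sigma^2t^2/2$ for all real $t$, then $\Pr(Z>u)=\ell^{-u^2/(2\sigma^2)+o(1)}$. With Lemma 6, this gives $p=\ell^{-\kappa+o(1)}$.

Now take two random tuples that share $s$ entries, and put $z=(s-1)/(k-1)$. Let $\varrho$ be the correlation, on uniform bits, of two copies of $h$ that share $s$ arguments. By the symmetry and the degrees of $h$,
$$0\le\varrho\le\binom s3\Big/\binom k3\le z^2,\qquad\text{so}\qquad\frac{2\varrho}{1+\varrho}\le z.$$
The sum of the two copies has variance $2\sigma^2(1+\varrho)$. Apply Lemma 6 to this sum, followed by Chernoff's bound:
$$\Pr(\text{both tuples are good})\le\ell^{-2\kappa/(1+\varrho)+o(1)}\le p^2\ell^{\zeta(s-1)+o(1)}.\tag{4}$$

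*Step 2: a hypergraph on $A$.* For an $s$-tuple, let $\varphi$ be the probability that a random completion to a $k$-tuple is good. The left side of (4) equals $\mathbb E\varphi^2$. Call the $s$-tuple *heavy* if $\varphi>p\ell^{\zeta(s-1)+\varepsilon}$. Then
$$\mathbb E[\varphi\,\mathbf 1\{\text{heavy}\}]\le\frac{\mathbb E\varphi^2}{p\ell^{\zeta(s-1)+\varepsilon}}=o(p).$$
Also, a random $k$-tuple has a repeated entry with probability at most $k^2/|A|=o(p)$.

Let $\mathcal H_A$ consist of the good $k$-subsets of $A$ that have no heavy subset. For large $\ell$,
$$e(\mathcal H_A)\ge\frac{p|A|^k}{2\,k!},\qquad\Delta_s(\mathcal H_A)\le p\ell^{\zeta(s-1)+\varepsilon}|A|^{k-s}.$$
So Lemma 7 applies with $B=\lceil\ell^\zeta\rceil$ and $R=\lfloor\ell^{-2\varepsilon}|A|\rfloor$. Fix the resulting map $C_A$ for each $A$.

*Step 3: counting.* Suppose that no set of size $k$ wins in $X$. Start from $A=V$, and repeat the following while $\mu(A)\ge\ell^{-b}$. The columns of $X$ that lie in $A$ form an independent set of $\mathcal H_A$. Choose its subset $I'$ as in Lemma 7, record the indices of these columns, and replace $A$ by $C_A(I')$.

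Each round removes an $\Omega(\ell^{-2\varepsilon})$ fraction of $A$ and removes no column of $X$. There are $O(\lambda\ell^{2\varepsilon})$ rounds, so we record $O(\lambda\ell^{\zeta+2\varepsilon})=o(\ell)$ indices. The number of possible records, including their division into rounds, is $\ell^{o(\ell)}$.

Fix a record and reveal the columns it lists. They determine the final set $A$. Every other column must lie in $A\cup V^c$, which has measure at most $2\ell^{-b}$. The total probability is at most $\ell^{o(\ell)}(2\ell^{-b})^{\ell-o(\ell)}$. $\square$

### 3.3 Issue Selection with Few Voters

When issues far outnumber voters, long sets give a second bound.

**Proposition 8.** *If $0<b<1-\gamma$, then $\mathbb P(\text{immune})\le\ell^{-(b-o(1))\ell}$.*

For a small constant $\eta>0$, call a set $T$ of voters a *coalition* if $|T|\ge(\frac12+\eta)n$. Let $\mathcal W(T)$ be the set of $w\in[0,1]^n$ that vanish outside $T$ and satisfy $\sum_jw_j\ge\eta n$. We first show that an immune election has a short certificate against each coalition.

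**Lemma 9.** *Let $X$ be immune and let $T$ be a coalition. There is $w\in\mathcal W(T)$, with all entries multiples of $1/n$, such that fewer than $n$ columns satisfy $\langle w,X_i\rangle>2\sqrt n$.*

*Proof.* Suppose that $\sum_i\max\{\langle w,X_i\rangle,0\}\ge n^{3/2}$ for every $w\in\mathcal W(T)$. By the minimax theorem, some $y\in[0,1]^\ell$ has $\langle w,Xy\rangle\ge n^{3/2}$ for every $w\in\mathcal W(T)$. Passing to a vertex of $\{y'\in[0,1]^\ell:Xy'=Xy\}$, we may assume that $y$ has at most $n$ fractional entries.

Round these entries independently and without bias. The expected squared change in $Xy$ is at most $n^2/4$, so some $z\in\{0,1\}^\ell$ has $|Xz-Xy|\le n/2$. As $|w|\le\sqrt n$, we get $\langle w,Xz\rangle>0$ for every $w\in\mathcal W(T)$.

It follows that fewer than $\eta n$ voters $j\in T$ have $(Xz)_j\le0$, since otherwise their indicator vector would lie in $\mathcal W(T)$. So the set selected by $z$ wins, a contradiction.

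Hence, for some $w\in\mathcal W(T)$, fewer than $n$ columns have $\langle w,X_i\rangle\ge\sqrt n$. Rounding $w$ up to multiples of $1/n$ changes each inner product by at most 1. $\square$

Next, for any sufficiently large set of possible columns, some coalition forces every certificate to exclude a noticeable part of that set.

**Lemma 10.** *Let $\gamma<1$ and fix $0<b<b'$. There is $\eta>0$ such that the following holds for large $\ell$. If $\mu(A)\ge\ell^{-b}$, then there is a coalition $T$ such that every $w\in\mathcal W(T)$ satisfies $\langle w,x\rangle>2\sqrt n$ for at least an $\ell^{-b'}$ fraction of $x\in A$.*

*Proof.* Put $D=b\lambda$, $p=\frac12+2\eta$ and $c=\sqrt{(1-p)/p}$. Choose $\eta,s>0$ so small that $(1+2s)b/c^2<b'$.

Let $f$ and $m$ be as in (3), and let $J=\{j:|m_j|\le n^{-1/4}\}$. By (3), $J$ omits at most $2D\sqrt n=o(n)$ voters. For $j\in J$ put
$$\theta_j=\frac1c\Big(|m_j|+\frac8{\eta\sqrt n}\Big),\qquad\theta_*=\max_{j\in J}\theta_j.$$
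Then $\sum_j\theta_j^2\le(2+o(1))D/c^2$. Also $\theta_*D\to0$, because $n\ge\lambda^5$.

We define two laws on pairs $(x,T)$. Under $P_0$, the vector $x$ is uniform in $A$, and independently $T$ contains each $j\in J$ independently with probability $p$. Put $\xi_j=(\mathbf 1\{j\in T\}-p)/\sqrt{p(1-p)}$. The law $Q$ has density
$$L=\prod_{j\in J}(1+\theta_jx_j\xi_j)$$
with respect to $P_0$. Under $Q$, the vector $x$ is still uniform in $A$. Given $x$, the events $j\in T$ are independent with probabilities $p(1+c\theta_jx_j)$. In particular, $T$ is a coalition with $Q$-probability $1-o(1)$.

Suppose the conclusion fails for $A$. For each coalition $T$ choose a violating $w^T\in\mathcal W(T)$, and put $w^T=0$ for all other $T$. Write $Z=\langle w^T,x\rangle$, so that $P_0(Z>2\sqrt n)\le\ell^{-b'}$. We derive incompatible bounds on $\mathbb E_QZ$.

*Upper bound.* Taylor expansion of each factor gives
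$$\mathbb E_{P_0}L^{1+s}\le\exp\big((s(1+s)+o(1))D/c^2\big).$$
With $M=e^{(1+2s)D/c^2}$, it follows that $Q(L>M)\le M^{-s}\,\mathbb E_{P_0}L^{1+s}=\ell^{-\Omega(1)}$. Hence
$$Q(Z>2\sqrt n)\le M\ell^{-b'}+Q(L>M)=\ell^{-\Omega(1)}.$$
Hoeffding's inequality gives $P_0(Z>\lambda\sqrt n)\le e^{D-\lambda^2/2}$. Since $\mathbb E_{P_0}L^2=\ell^{O(1)}$, Cauchy–Schwarz gives $Q(Z>\lambda\sqrt n)=\ell^{-\omega(1)}$. Finally, $Z\le n\le\ell$. Together these bounds give $\mathbb E_QZ\le(2+o(1))\sqrt n$.

*Lower bound.* For $j\in J$, let $g_j=w_j^{T\cup\{j\}}\in[0,1]$. This depends only on $T\setminus\{j\}$, and $w_j^T=g_j\mathbf 1\{j\in T\}$. Put $e_j=\mathbb E_Q[g_j(x_j-m_j)]$. Conditioning on $x$ and $T\setminus\{j\}$ gives
$$\mathbb E_Q[w_j^Tx_j]=p\,\mathbb E_Q[g_j(x_j+c\theta_j)]\ge\frac4{\eta\sqrt n}\,\mathbb E_Qw_j^T-|e_j|.\tag{5}$$
Expanding $L$ yields
$$e_j=\mathbb E_{P_0}\Big[g_j\sum_{U\subseteq J\setminus\{j\}}\big(\hat f(U\cup\{j\})-m_j\hat f(U)\big)\prod_{i\in U}\theta_i\xi_i\Big].$$
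The term $U=\emptyset$ vanishes, and the products $\prod_{i\in U}\xi_i$ are orthonormal under $P_0$. Cauchy–Schwarz and (3) now give
$$\sum_je_j^2\le2\sum_{|U|\ge2}|U|\,\theta_*^{2|U|-2}\hat f(U)^2+2|m|^2\sum_{U\ne\emptyset}\theta_*^{2|U|}\hat f(U)^2=O(\theta_*^2D^2)=o(1).$$
So $\sum_j|e_j|=o(\sqrt n)$. Since $\mathbb E_Q\sum_jw_j^T\ge(1-o(1))\eta n$, summing (5) gives $\mathbb E_QZ\ge(4-o(1))\sqrt n$. This contradicts the upper bound. $\square$

*Proof of Proposition 8.* Fix $b'\in(b,1-\gamma)$. For each $A$ with $\mu(A)\ge\ell^{-b}$, fix a coalition $T(A)$ from Lemma 10.

Given an immune $X$, start from $A=\{\pm1\}^n$. While $\mu(A)\ge\ell^{-b}$, apply Lemma 9 to $T(A)$, and delete from $A$ every $x$ with $\langle w,x\rangle>2\sqrt n$.

Each round deletes at least an $\ell^{-b'}$ fraction of $A$, so there are at most $r=O(\lambda\ell^{b'})$ rounds. The final set has measure below $\ell^{-b}$ and contains all but at most $nr$ columns. It is determined by the sequence of vectors $w$, so it is one of at most $(n+1)^{nr}$ sets. Therefore
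$$\mathbb P(\text{immune})\le(n+1)^{nr}\,2^\ell\,\ell^{-b(\ell-nr)}.$$
The claim follows because $nr\ln(n+1)\le\ell^{\gamma+b'+o(1)}=o(\ell)$. $\square$

*Proof of Theorems 1 and 2.* Proposition 4 gives the case $b>b^*$ of Theorem 2. Letting $b$ decrease to $b^*$ in (2) then gives the lower bound in Theorem 1.

The upper bound follows from Proposition 8 if $\gamma\le2-\pi/2$, and from Proposition 5 otherwise.

Finally, if $b<b^*$, then (2) and Theorem 1 give $\mathbb P^d(\text{immune})\le\ell^{-(b^*-b-o(1))\ell}\to0$. $\square$

## 4 Algorithmic Approaches for Independent Opinions

With independent opinions the leads fluctuate, and the attacker can exploit the small ones. This raises the threshold. Two simple algorithms reach it.

> **Small-Set.** Try all sets of at most $k$ issues.
>
> **Fixed-Base.** Let $T$ be the first $\lfloor n/2\rfloor+1$ voters. Select the first $\lceil4n\ln n\rceil$ issues $i$ with $\sum_{j\in T}X_{ji}\ge\sqrt n$.

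**Theorem 11.** *Consider independent opinions with $\beta=\sqrt{2b\lambda/n}$ and worst-case tie-breaking. Under the assumptions of Section 2, each of the following holds whp.*

1. *Some single issue wins if $b<1$, and none wins if $b>1$.*
2. *If $b<\pi/2$ and $\gamma>0$, then Small-Set finds a winning set, with $k$ depending only on $b$.*
3. *If $b<2(1-\gamma)$, then Fixed-Base finds a winning set.*
4. *If $b>\pi/2$, then every winning set has more than $n/\lambda^2$ issues. If also $b>2(1-\gamma)$, then the election is immune.*

The threshold for immunity is thus $b=\max\{\pi/2,2(1-\gamma)\}$, and for each fixed $b$ below it, a polynomial-time attack succeeds whp. For $0<\gamma<1-\pi/4$, the size of the smallest winning set jumps from $O(1)$ to $n^{1+o(1)}$ as $b$ crosses $\pi/2$.

*Proof.* By (1), single issues win independently with probability $\ell^{-b+o(1)}$, which gives part 1. Part 4 is contained in Proposition 4.

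For part 2, put $b_1=(1-2/\pi)^2b$. The condition $b<\pi/2$ is equivalent to $b_1<(\pi/2-1)(1-4b/\pi^2)$. So we can fix $0<a<1-4b/\pi^2$ with $b_1/a<\pi/2-1$.

By (1), an issue has lead at most $\sqrt{2b_1n\lambda}$ with probability $\ell^{-4b/\pi^2+o(1)}$. Whp there are at least $\ell'=\lceil\ell^a\rceil$ such issues. Given all the leads, the columns are independent and uniform subject to those leads. The first $\ell'$ such issues therefore dominate a prescribed-lead election with $\ell'$ issues and parameter $b_1/a$.

Apply Proposition 5 with $\ell'$ issues and a parameter strictly between $b_1/a$ and $\pi/2-1$. By (2), that prescribed-lead election whp has a winning set of size $k$.

For part 3, estimate (1) shows that an issue meets the test of Fixed-Base with probability $\ell^{-b/2+o(1)}$. Since $1-b/2>\gamma$, whp enough issues meet it. Condition on which ones do. The selected columns are independent, and by symmetry each of their entries in $T$ has mean at least $1/\sqrt n$. By Hoeffding's inequality, a given voter in $T$ fails to support $c_1$ with probability at most $n^{-2}$. So whp all of $T$ supports $c_1$. $\square$

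## 5 Best-Case Tie-Breaking

Now let $S$ win if $\sum_{i\in S}X_{ji}\ge0$ for at least $n/2$ voters. Pairs of issues then decide the question. Let $H$ be the binary entropy function and put $p_0=1-1/\sqrt2$, so that $1-H(p_0)=0.1275\ldots$.

**Theorem 12.** *Use best-case tie-breaking, with $\ell\to\infty$ and $n\ge\lambda^5$.*

1. *Suppose each entry of $X$ is independently $1$ with a fixed probability $p\in(0,1)$. The election is whp immune if $p<p_0$, and whp not immune if $p>p_0$.*
2. *Under impartial culture, the election is immune with probability $2^{-(1-H(p_0)+o(1))n\ell}$.*

*Proof.* Let $B_k\sim\mathrm{Bin}(k,p)$ and $q_k=\Pr(B_k\ge k/2)$. If $p>p_0$, then $q_2=1-(1-p)^2>1/2$, and whp the first two issues win.

Let $p<p_0$. For odd $k$ we have $q_k\le q_{k+1}$. For even $k$,
$$q_{k+2}-q_k=p^2\Pr(B_k=k/2-1)-(1-p)^2\Pr(B_k=k/2)<0.$$
So $q_k\le q_2<1/2$ for all $k$. Also $q_k\le e^{-2k(1/2-p)^2}$. Hence $4q_k(1-q_k)\le e^{-ck}$ for some $c>0$ and all $k\ge1$. By Chernoff's bound, a set of size $k$ wins with probability at most $e^{-ckn/2}$. Since $\sum_{k\ge1}\ell^ke^{-ckn/2}\to0$, part 1 follows.

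For $p<p_0$, the random matrix is whp immune and has $(p+o(1))n\ell$ positive entries. Each such matrix has probability $2^{-(H(p)+o(1))n\ell}$, so there are at least $2^{(H(p)-o(1))n\ell}$ immune matrices. Letting $p$ increase to $p_0$ gives the lower bound in part 2.

For the upper bound, let $z_j$ be the fraction of issues on which voter $j$ opposes $c_1$. In an immune election, for every pair of issues, more than $n/2$ voters oppose $c_1$ on both. Averaging over pairs gives $\sum_jz_j^2>n/2$.

The function $u\mapsto H(\sqrt u)$ decreases on $[1/4,1]$. It is concave on $[0,1]$, since its second derivative at $u=z^2$ has the sign of $\ln\frac z{1-z}-\frac1{1-z}<0$. Jensen's inequality gives $\sum_jH(z_j)\le nH(p_0)$.

There are at most $(\ell+1)^n$ vectors $(z_j)$, and each arises from at most $2^{\ell\sum_jH(z_j)}$ matrices. So at most $2^{(H(p_0)+o(1))n\ell}$ matrices are immune. $\square$

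## 6 Conclusion

For two candidates, binary issues and $n\ge(\ln\ell)^5$ voters, we determined the probability of immunity to issue selection to first order in the exponent, under both tie-breaking rules. With independent opinions, the rival needs a lead of order $\sqrt{n\ln\ell}$ when ties go against the target. When ties favor the target, the rival needs more than 70% support on each issue. We have not treated the critical values of the parameters, smaller electorates, correlated opinions or more than two candidates.
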